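# Sharpness of the Coloring Argument for Parallel Subspace Correction Methods in Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The step size of a parallel subspace correction method is usually justified by coloring the graph that records which subspaces interact. We ask whether convex problems admit the same step sizes as linear problems with the same graph, and show that in general they do not. For every sufficiently large $r$, we construct an $r$-colorable graph on which all linear problems admit steps of size $1/\mathrm{polylog}(r)$, while the worst strengthened convexity constant of a convex problem is $(1+o(1))/r$. On this graph, the method with exact local problems and step size $3/r$ cycles for a smooth strongly convex energy. We also prove that, on any graph, the fractional coloring bound is exactly sharp for convex problems if and only if it is exactly sharp for linear problems. On almost all graphs, it is sharp for convex problems up to one logarithmic factor.

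## 1 Introduction

A parallel subspace correction method [17] minimizes an energy by solving a local problem on each of $N$ subspaces and adding the corrections with a step size $\tau$. Block Jacobi and additive Schwarz iterations have this form. Their stability depends on two parameters. The first, $\omega$, measures how far a local solver may overshoot. The second, the strengthened convexity constant $\tau_0$, limits the step size.

The convergence theory has been carried from linear problems to convex ones in, among other works, [9, 11, 15]. Recently, Park and Xu [13] showed that the full range of $\omega$ allowed by the linear theory has a counterpart for convex energies. For $\tau_0$, the standard estimate is the coloring argument [11, Section 5.1]: if the subspaces can be given $r$ colors so that subspaces of the same color do not interact, then $\tau_0\ge 1/r$. For linear problems, this estimate can be very pessimistic.

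This paper asks whether $\tau_0$, like $\omega$, can be brought into agreement with the linear theory. Fix the interaction graph $G$, and let $\kappa(G)$ be the supremum of $1/\tau_0$ over all convex problems with this graph. The same supremum over linear problems is $\bar\vartheta(G)$, the Lovász number of the complement of $G$. Coloring bounds $\kappa(G)$ by the fractional chromatic number $\chi_f(G)$. We prove three results on the position of $\kappa$ between these two numbers.

- For every sufficiently large $r$, some $r$-colorable graph has $\bar\vartheta\le(\log r)^{O(1)}$ and $\kappa=(1-o(1))r$. On this graph, the algorithm with exact local problems can cycle at any step size in $[3/r,1]$ (Theorem 1).
- For every graph, $\kappa=\chi_f$ if and only if $\bar\vartheta=\chi_f$ (Theorem 2).
- Almost all graphs on $N$ vertices satisfy $N/\log^2N\lesssim\kappa\lesssim N/\log N$, although $\bar\vartheta\asymp\sqrt N$ (Theorem 3).

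The graphs in Theorems 1 and 3 are dense, and the energies are constructed for the purpose. Integral energies with convex integrands do not show this behavior; see Example 1.

Section 2 introduces the setting. Sections 3 and 4 treat asymptotic and exact sharpness, respectively. Section 5 relates the results to the literature, Section 6 applies the construction to random graphs, and Section 7 lists remaining questions.

## 2 Parallel subspace correction methods on a graph

Following [13], let $V=\sum_{j=1}^NV_j$ be a decomposition of a reflexive Banach space into closed subspaces, and let $F\colon V\to\mathbb R$ be convex, coercive, and Gâteaux differentiable. We call these data a *problem*, and a *linear problem* if $F$ is quadratic. We use exact local problems throughout.

**Algorithm 1** (Parallel subspace correction). Given $\tau>0$ and $u^{(0)}\in V$, compute for $n=0,1,2,\dots$
$$w_j^{(n+1)}\in\operatorname*{arg\,min}_{w_j\in V_j}F(u^{(n)}+w_j)\quad(j\in[N]),\qquad u^{(n+1)}=u^{(n)}+\tau\sum_{j=1}^Nw_j^{(n+1)}.$$

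The constant $\tau_0$ of [13] is the largest $\tau>0$ such that
$$F\Big(v+\tau\sum_{j=1}^Nw_j\Big)-F(v)\le\tau\sum_{j=1}^N\big(F(v+w_j)-F(v)\big),\qquad v\in V,\ w_j\in V_j.\tag{1}$$
The convergence theorems of [13] require $\tau\le\tau_0$. Let $G$ be a simple graph on $[N]$. The coloring argument uses only the following property.

**Assumption 1** (Locality). If $i\ne j$ are not adjacent in $G$, then
$$F(v+w_i+w_j)+F(v)=F(v+w_i)+F(v+w_j),\qquad v\in V,\ w_i\in V_i,\ w_j\in V_j.$$

We call such problems *$G$-local*, and define $\kappa(G)$ as the supremum of $1/\tau_0$ over them. On $\mathbb R^N$ we always take $V_j=\mathbb Re_j$. A smooth function is then $G$-local exactly when its off-diagonal Hessian entries vanish outside the edges of $G$.

We write $\mathbf 1_S$ for the indicator vector of $S\subset[N]$, $\mathbf 1$ for the all-ones vector, and $J=\mathbf 1\mathbf 1^T$. The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere, and $x(S)=\sum_{i\in S}x_i$.

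The number $\chi_f(G)$ is the least $t$ for which some random independent set contains every vertex with probability $1/t$. It is at most the chromatic number. By [10, Theorems 3 and 4],
$$\begin{aligned}\bar\vartheta(G)&=\max\{\mathbf 1^TH\mathbf 1:\ H\succeq0,\ \operatorname{tr}H=1,\ H_{ij}=0\text{ for nonadjacent }i\neq j\}\\&=\min\{t:\ \exists M\succeq0,\ M_{ii}=t-1,\ M_{ij}=-1\text{ for adjacent }i,j\}.\end{aligned}\tag{2}$$
The first formula shows that every clique has at most $\bar\vartheta(G)$ vertices. The next lemma restates standard facts in our notation.

**Lemma 1** *The supremum of $1/\tau_0$ over $G$-local linear problems is $\bar\vartheta(G)$. Moreover,*
$$\bar\vartheta(G)\le\kappa(G)\le\chi_f(G).$$

*Proof.* If $F$ has quadratic part $\frac12a(\cdot,\cdot)$, then (1) reads $\tau\mathbf 1^TH\mathbf 1\le\operatorname{tr}H$, where $H_{ij}=a(w_i,w_j)$. Hence $1/\tau_0\le\bar\vartheta(G)$. Equality is approached by $F(x)=\frac12x^T(H+\epsilon I)x$, with $H$ optimal in (2) and $\epsilon\downarrow0$.

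For a general $G$-local problem and an independent set $S$, Assumption 1 gives
$$F\Big(v+\sum_{j\in S}w_j\Big)-F(v)=\sum_{j\in S}\big(F(v+w_j)-F(v)\big).$$
Averaging over the random set defining $\chi_f$ and using Jensen's inequality yields (1) with $\tau=1/\chi_f$. □

**Example 1** Suppose that $F$ is a sum or integral of *convex* terms, each affected only by the subspaces in one clique of $G$. Jensen's inequality, applied to each term, bounds $1/\tau_0$ by the clique number, and hence by $\bar\vartheta(G)$. This covers the $s$-Laplacian energy of [13], with $G$ the overlap graph. An energy that violates the linear bound cannot have such a representation.

## 3 Asymptotic sharpness of the coloring bound

Let $A$ be the adjacency matrix of $G$. The function $\frac12x^TAx$ vanishes on the coordinate axes and is large along $\mathbf 1$, so it violates (1), but it is not convex. We restore convexity with curvature that depends on $x$ and is small, on average, along the segments explored by the local solvers. The curvature needed is described by the inequality
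$$v^TAv\ge-\sum_{i=1}^Nv_i^2\Big[\Big(\alpha_0+\frac{\alpha_1}{a_i}\Big)(Aa)_i+\beta_0+\frac{\beta_1}{a_i}\Big],\qquad v\in\mathbb R^N,\ a\in(0,1]^N,\tag{3}$$
where $\alpha_0,\alpha_1,\beta_0,\beta_1\ge0$.

**Lemma 2** (Convexification) *Let $G$ have $N\ge8$ vertices and minimum degree $d\geq1$. Suppose that (3) holds with*
$$\alpha:=\alpha_0+\alpha_1\log N\in(0,10^{-3}],\qquad\beta:=\beta_0+4\beta_1\log N\ge1.$$
*Then we have the following:*

*(a) $\kappa(G)\ge d/((1+63\alpha)\beta)$.*

*(b) For every $\tau$ with $5\beta/(2d)\le\tau\le1$, there is a $G$-local, strongly convex $C^\infty$ energy on $\mathbb R^N$ for which Algorithm 1 has an orbit of period two.*

*Proof.* Put $a(t)=\min\{1,\max\{|t|,1/N\}\}$, so that $\int_0^2dt/a(t)=\log N+2<2\log N$. Choose smooth, even, nonnegative functions $g_0,g_1$ with
$$g_0\ge1\ \text{ and }\ g_1\ge1/a\ \text{ on }[-2,2],\qquad\int_0^\infty g_0\le3,\qquad\int_0^\infty g_1\le2\log N.$$
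Let $\psi\ge0$ be smooth and even, zero on $[-1,1]$, and equal to a large constant for $|t|\ge2$. Define even functions $w$ and $\varphi$, vanishing at $0$, by
$$w''=\frac2{\sqrt\alpha}(\alpha_0g_0+\alpha_1g_1),\qquad\varphi''=(1+49\alpha)(\beta_0+\beta_1g_1)+\psi.$$
Set $z(t)=\sqrt\alpha\sqrt{t^2+N^{-2}}+w(t)$. Then $z$ is even and convex, and
$$z\ge\sqrt\alpha\,a,\quad|z'|\le7\sqrt\alpha,\quad z(0)=\frac{\sqrt\alpha}N,\quad\max\{2\varphi(1),\varphi'(1)\}\le(1+49\alpha)\beta.\tag{4}$$
With $z$ acting componentwise, consider the even $G$-local function
$$F(x)=\frac12x^TAx+\frac12z(x)^TAz(x)+\sum_{i=1}^N\varphi(x_i).\tag{5}$$

We first check convexity. With $\xi_i=z'(x_i)v_i$, we have
$$v^T\nabla^2F(x)v=v^TAv+\xi^TA\xi+\sum_i\big[z''(x_i)(Az(x))_i+\varphi''(x_i)\big]v_i^2.$$
Apply (3) to $v$ and to $\xi$ with $a_i=a(x_i)$. Since $\xi_i^2\le49\alpha v_i^2$, it suffices to verify
$$z''(x_i)(Az(x))_i+\varphi''(x_i)\ge(1+49\alpha)\Big[\Big(\alpha_0+\frac{\alpha_1}{a_i}\Big)(Aa)_i+\beta_0+\frac{\beta_1}{a_i}\Big].$$
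For $|x_i|\le2$, this follows from the definitions, $z\ge\sqrt\alpha\,a$, and $1+49\alpha\le2$. For $|x_i|>2$, we have $a_i=1$, so the right-hand side is bounded independently of $x$ and is dominated by $\psi$. Taking the constant in $\psi$ larger than $2N$ also makes $F$ coercive.

(a) By (4),
$$F(e_i)-F(0)\le Nz(0)\big(z(1)-z(0)\big)+\varphi(1)\le7\alpha+\varphi(1)\le\tfrac12(1+63\alpha)\beta.$$
On the other hand, $F(\tau\mathbf 1)-F(0)\ge\frac12Nd\tau^2$. Thus (1), with $v=0$ and $w_i=e_i$, forces $\tau d\le(1+63\alpha)\beta$.

(b) Put $y=\tau/2$. Then $y\ge1/N$, so $z(y)\le8\sqrt\alpha\,y$. Let $d_i$ be the degree of $i$. We obtain
$$\begin{aligned}\partial_iF(e_i-y\mathbf 1)&=-d_iy+d_iz(y)z'(1-y)+\varphi'(1-y)\\&\le-(1-56\alpha)\,dy+(1+49\alpha)\beta<0.\end{aligned}$$
Hence there are $\lambda_i>0$ such that $\widetilde F(x)=F(x)+\frac12\sum_i\lambda_ix_i^2$ satisfies $\partial_i\widetilde F(e_i-y\mathbf 1)=0$ for all $i$. This function is even, $G$-local, and strongly convex. Its $i$th local correction at $-y\mathbf 1$ is $e_i$, so Algorithm 1 maps $-y\mathbf 1$ to $y\mathbf 1$. By evenness, it maps $y\mathbf 1$ back to $-y\mathbf 1$. □

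Inequality (3) follows from a uniformity property of the edges. We write $d_S(j)$ for the number of neighbors of $j$ in $S$.

**Lemma 3** (Weighted spectral bound) *Let $p,\delta\in(0,1]$, $\epsilon=\delta^2p/16$, and $K\in[N]$. Suppose that, for every set $S$ of $K$ vertices, all but at most $2K$ vertices $j$ satisfy*
$$|d_S(j)-pK|\le\epsilon pK.\tag{6}$$
*Then (3) holds with $\alpha_0=\beta_0=0$, $\alpha_1=\delta$, and $\beta_1=10K/(\delta p)$.*

*Proof.* Let $E=A-pJ$ and $b,c\in[0,1]^N$. For $|S|=K$, the hypothesis gives $|b^TE\mathbf 1_S|\le\epsilon pK\|b\|_1+2K^2$. If $\|c\|_1\ge K$, then $Kc/\|c\|_1$ is a convex combination of such vectors $\mathbf 1_S$. Otherwise $|b^TEc|\le K\|b\|_1$. In both cases,
$$|b^TEc|\le\epsilon p\|b\|_1\|c\|_1+2K(\|b\|_1+\|c\|_1).\tag{7}$$

Fix $a\in(0,1]^N$, and put $m=\|a\|_1$ and $D=\operatorname{diag}(a)$. For an eigenvalue $\mu$ of $D^{1/2}ED^{1/2}$, choose $f$ with $EDf=\mu f$ and $\|f\|_\infty=1$. Since $|E_{ij}|\le1$, we have $|\mu|\le\|Df\|_1$. Applying (7) to positive and negative parts gives
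$$\mu^2\le|\mu|\,\|Df\|_1=|(D\operatorname{sgn}f)^TEDf|\le\epsilon pm^2+8Km.$$
As $\sqrt{\epsilon p}=\delta p/4$, it follows that $|\mu|\le\delta pm/2+8K/(\delta p)$. Since $J\succeq0$,
$$v^TAv\ge-\Big(\frac{\delta pm}2+\frac{8K}{\delta p}\Big)\sum_i\frac{v_i^2}{a_i}.\tag{8}$$

It remains to replace $m$ by $(Aa)_i$. Let $B=\{i:(Aa)_i<p(m-2K)/2\}$. Every set $S$ of $K$ vertices satisfies
$$\sum_{i\in S}(Aa)_i=\sum_ja_jd_S(j)\ge\tfrac12pK(m-2K),$$
so $|B|<K$. Apply (8) to $v_{[N]\setminus B}$, and use $\delta pm/2\le\delta(Aa)_i+K$ for $i\notin B$. For an edge $ij$ with $i\in B$, use
$$2|v_iv_j|\le\delta\frac{a_j}{a_i}v_i^2+\frac{v_j^2}{\delta a_j}.$$
These edges contribute at most $\delta\sum_{i\in B}v_i^2(Aa)_i/a_i+(K/\delta)\sum_jv_j^2/a_j$. Adding the estimates proves the claim. □

We next construct graphs that satisfy (6) and have small $\bar\vartheta$. For large $N$, set
$$\ell=\lceil\log N\rceil,\quad\lambda=\ell^{12},\quad K=\ell^{28},\quad q=\ell^{69},\quad n=\lambda q,\quad\epsilon=4\ell^{-10}.$$
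Let $U_1,\dots,U_N$ be independent uniform $n$-element subsets of $[\lambda q^2]$. Define $G_N$ by joining $i$ and $j$ when $|U_i\cap U_j|=\lambda-1$. Put $p=e^{-\lambda}\lambda^{\lambda-1}/(\lambda-1)!$. Stirling's formula gives $p\asymp\ell^{-6}$.

We use the Chernoff bound $\mathbb P(|X-\mathbb EX|\ge t\,\mathbb EX)\le2e^{-t^2\mathbb EX/3}$ for $0<t\le1$. It holds for sums of independent indicators and for hypergeometric variables [6, Section 2.1].

**Lemma 4** *For large $N$, we have the following:*

*(a) Every subgraph of $G_N$ has $\bar\vartheta\le\ell^{81}$.*

*(b) With probability tending to one, $G_N$ satisfies the hypothesis of Lemma 3 with $\delta=4\sqrt{\epsilon/p}\asymp\ell^{-2}$.*

*(c) Given $U_i$, the edges at $i$ are independent and have a common probability $p'$ with $|p'-p|\le2\epsilon p$.*

*Proof.* (a) The Gram matrix of the vectors $\mathbf 1_{U_i}-q^{-1}\mathbf 1$ has entries $|U_i\cap U_j|-\lambda$. It is feasible in the second formula of (2) with $t=n-\lambda+1\le\ell^{81}$.

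(b) With probability at least $1-2N^2e^{-\lambda/3}$, all pairwise intersections have at most $2\lambda$ elements. Fix a $K$-set $S$ and sets $(U_i)_{i\in S}$ with this property. Let $W$ be the union of their pairwise intersections. Then $|W|\le K^2\lambda$, and the sets $U_i\setminus W$ are disjoint, with sizes $n_i\in[n-2K\lambda,n]$.

First let $U$ contain each point independently with probability $1/q$. Then
$$\mathbb P(|U\cap W|\ge\ell)\le(|W|/q)^\ell\le\ell^{-\ell}\le N^{-5}.$$
Condition on a value of $U\cap W$ with fewer than $\ell$ elements. The events $|U\cap U_i|=\lambda-1$, $i\in S$, are now independent. Their probabilities are
$$\mathbb P\big(\mathrm{Bin}(n_i,1/q)=\lambda-1-s_i\big),\qquad0\le s_i<\ell.$$

By Le Cam's inequality [8], $\mathrm{Bin}(n_i,1/q)$ is within total variation distance $n_i/q^2$ of $\mathrm{Poisson}(n_i/q)$. It is therefore within $3K\lambda/q=3\ell^{-29}$ of $\mathrm{Poisson}(\lambda)$. The mass of the latter at $\lambda-1-s_i$ is
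$$p\prod_{t=1}^{s_i}(1-t/\lambda)\in[(1-\ell^{-10})p,\ p].$$
So each of the $K$ probabilities lies within $\epsilon p/2$ of $p$. By the Chernoff bound, the number of events that occur differs from $pK$ by more than $\epsilon pK$ with probability at most $2e^{-c\ell^2}\le N^{-5}$, where $c>0$ is absolute.

The mode of $|U|$ is $n$, so $\mathbb P(|U|=n)\ge(\lambda q^2+1)^{-1}\ge2/N$. Conditioning on $|U|=n$ shows that each $j\notin S$ violates (6) with probability at most $N^{-4}$. Given $(U_i)_{i\in S}$, these violations are independent, so $K$ or more occur with probability at most $N^{-3K}$. A union bound over the at most $N^K$ sets $S$ proves (b), counting the vertices of $S$ among the exceptions.

(c) Independence is clear, and $p'$ does not depend on $U_i$ by symmetry. In the setting of (b), we have $\mathbb E\,d_S(j)=Kp'$ for $j\notin S$. Hence $|p'-p|\le\epsilon p+N^{-4}\le2\epsilon p$. □

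Lemmas 2–4 lead to the main result.

**Theorem 1** *There is an absolute constant $C$ such that, for every sufficiently large integer $r$, some $r$-colorable graph $G$ with at most $r(\log r)^{46}$ vertices has the following properties:*

*(a) Every $G$-local linear problem has $\tau_0\ge(\log r)^{-82}$.*

*(b) $(1-C/\log r)\,r\le\kappa(G)\le r$.*

*(c) For every $\tau\in[3/r,1]$, there is a $G$-local, strongly convex $C^\infty$ energy for which Algorithm 1 has an orbit of period two.*

*Proof.* Let $k=\lceil\log r\rceil^{45}$ and $N=rk$, so that $\ell\sim\log r$ and $pk\asymp\ell^{39}$. Divide $[N]$ into $r$ classes of size $k$. By Lemma 4 and the Chernoff bound, some realization of $G_N$ has the following three properties:

- it satisfies the hypothesis of Lemma 3;
- its minimum degree is at least $(1-1/\ell)pN$;
- each vertex has at most $\Delta=(1+1/\ell)pk$ neighbors in its own class.

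Delete all edges inside the classes, and call the result $G$. This graph is $r$-colorable and has minimum degree $d\ge(1-2/\ell)pN$. Lemmas 1 and 4(a) give (a) and the upper bound in (b).

Let $A_N$ and $A$ be the adjacency matrices of $G_N$ and $G$. Then
$$v^TAv\ge v^TA_Nv-\Delta\|v\|_2^2,\qquad(A_Na)_i\le(Aa)_i+\Delta.$$
By Lemma 3, the graph $G$ satisfies (3) with
$$\alpha_0=0,\qquad\alpha_1=\delta\asymp\ell^{-2},\qquad\beta_0=\Delta,\qquad\beta_1=O(\ell^{36})+\delta\Delta.$$
Thus $\alpha=O(1/\ell)$ and $\beta=(1+O(1/\ell))pk$, so $d/\beta\ge(1-O(1/\ell))r$. Lemma 2 now gives (b) and (c). □

Since $r\ge N/(\log N)^{46}$, the elementary bound $\tau_0\ge1/N$ is sharp on these graphs up to logarithmic factors.

## 4 Exact sharpness of the coloring bound

We now show that the relative error in Theorem 1(b), although it tends to zero, cannot vanish. For a graph $\Gamma$, let $\Omega(\Gamma)$ be the open convex set of vectors $y$, indexed by its vertices, with positive entries and $y(C)<1$ for every clique $C$. The empty set counts as a clique.

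**Lemma 5** (Unique continuation) *Let $\Psi\subset\Omega(\Gamma)$ be a nonempty, relatively open convex set with direction space $T$. Suppose that:*

*(i) for every clique $C$, the sets $\Psi$ and $\Omega(\Gamma)$ have the same projection onto $\mathbb R^C$;*

*(ii) some symmetric matrix $B$, vanishing on the diagonal and on the edges of $\Gamma$, is positive definite on $T^\perp$.*

*Let $h\ge0$ be convex on $\Omega(\Gamma)$, with $\partial_i\partial_jh=0$ in distributions for nonadjacent $i\ne j$. If $h=0$ on $\Psi$, then $h\equiv0$.*

*Proof.* Fix $y_0\in\Psi$. Choose $c>0$ such that $y_0+t\in\Psi$ for all $t\in T$ with $|t|\le c$. At a point $y$ of differentiability, convexity gives
$$0=h(y_0+t)\ge\nabla h(y)\cdot(y_0+t-y).$$
Hence $c|P_T\nabla h(y)|\le|\nabla h(y)|\,|y-y_0|$, where $P_T$ is the orthogonal projection onto $T$. By (ii), there is $c'>0$ such that $\nabla h^TB\nabla h\ge c'|\nabla h|^2$ almost everywhere in a small ball about $y_0$.

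Where $\nabla h\neq0$, set
$$\nu=\nabla h/|\nabla h|,\qquad\mathcal A=B+\Lambda(I-\nu\nu^T),$$
and set $\mathcal A=I$ elsewhere. For a large constant $\Lambda$, the matrix field $\mathcal A$ is measurable, bounded, and uniformly positive definite in the ball. Moreover,
$$\operatorname{div}(\mathcal A\nabla h)=\operatorname{div}(B\nabla h)=\sum_{i,j}B_{ij}\partial_i\partial_jh=0.$$
Harnack's inequality [4, Theorem 8.20] bounds the supremum of a nonnegative weak solution of such an equation on a smaller ball by a multiple of its infimum there. Since $h$ is locally Lipschitz and $h(y_0)=0$, it vanishes near $y_0$. Thus $h$ vanishes on a neighborhood of $\Psi$.

Write $\partial_C=\prod_{i\in C}\partial_i$. We prove $\partial_Ch=0$ for all vertex sets $C$ by downward induction on $|C|$. If $C$ is not a clique, this holds by assumption. If $C$ is a clique, the induction hypothesis gives $\partial_j\partial_Ch=0$ for all $j\notin C$. The fibers of the projection $\Omega(\Gamma)\to\mathbb R^C$ are convex, so the support of $\partial_Ch$ is a union of fibers. By (i), every fiber meets $\Psi$, and hence the support is empty. The case $C=\emptyset$ is the claim. □

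**Theorem 2** *For every graph $G$, we have $\kappa(G)=\chi_f(G)$ if and only if $\bar\vartheta(G)=\chi_f(G)$.*

*Proof.* One direction follows from Lemma 1. For the other, suppose that $\bar\vartheta<\chi_f=\kappa$. Put $\tau_*=1/\chi_f$ and $x^*=\tau_*\mathbf 1$. Every clique has fewer than $\chi_f$ vertices, so $x^*\in\Omega(G)$. Let $Q$ be the closure of $\Omega(G)$.

Choose a random independent set $S$ with $\mathbb E\mathbf 1_S=x^*$, and let $\mathcal S$ be the support of its distribution. With $M$ optimal in (2), define
$$\Sigma=\tau_*^2\big(M+(\chi_f-\bar\vartheta)I\big)\succ0,\qquad B=\Sigma-\operatorname{Cov}(\mathbf 1_S).$$
Both $\Sigma$ and the covariance matrix equal $\tau_*(1-\tau_*)$ on the diagonal and $-\tau_*^2$ on the edges. So $B$ vanishes in these positions.

*Step 1: an extremal function.* Since $\kappa=\chi_f$, there are $G$-local problems violating (1) at step sizes $\tau_k\to\tau_*$. For the violating vectors of the $k$th problem, set
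$$f_k(x)=F\Big(v+\sum_jx_jw_j\Big)-F(v)-\sum_jx_j\big(F(v+w_j)-F(v)\big).$$
This function is convex and $G$-local, and it vanishes at the indicator of every independent set. Also, $f_k(x^*)\le0<f_k(\tau_k\mathbf 1)$.

A mixed finite difference of a $G$-local function $f$ vanishes unless its variables form a clique. Möbius inversion therefore gives integers $c_C$, depending only on $G$, such that
$$f(y+y')=\sum_{C\text{ clique}}c_C\,f(y+y'_C).\tag{9}$$

Let $b=\mathbf 1/(2N)$. On the simplex $\operatorname{conv}\{0,e_1,\dots,e_N\}$, convexity gives $2Nf_k(b)\le f_k\le0$. This simplex contains $x_C$ for every $x\in Q$ and every clique $C$. By (9), we obtain $\sup_Q|f_k|\le C_G|f_k(b)|$ for a constant $C_G$. In particular $f_k(b)<0$ for large $k$, and we normalize so that $f_k(b)=-1$.

By Tychonoff's theorem, the $f_k$ have a pointwise cluster point $f$ on $Q$. It is convex, inherits all finite difference identities involving points of $Q$, and vanishes at the indicators of independent sets. Moreover, $f(b)=-1$. The $f_k$ are uniformly Lipschitz near the interior point $x^*$, so $f(x^*)=0$.

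Let $f_*$ be an affine function supporting $f$ at $x^*$, and put $h=f-f_*\ge0$. Since $\mathbb Eh(\mathbf 1_S)=0$, we have $h(\mathbf 1_S)=0$ for all $S\in\mathcal S$.

*Step 2: propagation of zeros.* The function $h$ may be discontinuous on $\partial Q$, so we must treat boundary faces as well. For a clique $C$, let
$$Q_C=\{x:\ x_C=0,\ \ x_j>0\text{ for }j\notin C,\ \ x(C')<1\text{ for all cliques }C'\}.$$
We prove $h=0$ on $Q_C$ by induction on $|C|$, beginning with $C=\emptyset$. Let $L$ be the set of vertices outside $C$ that are adjacent to every vertex of $C$, and let $\Gamma=G[L]$. For $C=\emptyset$, we have $\Gamma=G$.

For $x\in Q_C$ and small $t>0$, the induction hypothesis gives
$$h(x)=\sum_{D\subset C}(-1)^{|D|}h(x+t\mathbf 1_D).$$
If $j\notin C\cup L$, then $C\cup\{j\}$ is not a clique, so the right-hand side is unchanged by small changes of $x_j$. Since $Q_C$ is convex, there is a function $\tilde h$ with $h(x)=\tilde h(x_L)$ on $Q_C$. It is nonnegative, convex, and $\Gamma$-local on the projection of $Q_C$, which is $\Omega(\Gamma)$.

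Let $\Phi=\operatorname{conv}\{\mathbf 1_S:S\in\mathcal S,\ S\cap C=\emptyset\}$, and let $\Psi$ be the relative interior of its projection onto $\mathbb R^L$. Consider a clique $C'\subset L$. Since $x^*(C\cup C')<1$, some member of $\mathcal S$ misses $C\cup C'$. Each $j\in C'$ also lies in a member of $\mathcal S$, which necessarily misses $C$. Hence $\Psi$ projects onto the whole open simplex in $\mathbb R^{C'}$. This shows that $\Psi\subset\Omega(\Gamma)$ and verifies condition (i) of Lemma 5.

By convexity and nonnegativity, $h=0$ on $\Phi$. For $x\in\Phi$, $x'\in Q_C$, and $0<t<1$, the point $(1-t)x+tx'$ lies in $Q_C$, and $h$ is at most $th(x')$ there. Letting $t\to0$ and using the continuity of $\tilde h$ on $\Omega(\Gamma)$, we get $\tilde h=0$ on $\Psi$. If $L=\emptyset$, this completes the induction step.

Otherwise, let $\xi\ne0$ be supported on $L$ and orthogonal to the directions of $\Psi$. Then $\xi\cdot\mathbf 1_S$ has a common value $c$ for all $S\in\mathcal S$ that miss $C$. Put $\xi'=\xi+c\mathbf 1_C$. An independent set that meets $C$ does so once and misses $L$, so $\xi'\cdot\mathbf 1_S=c$ for all $S\in\mathcal S$. Since $B$ vanishes on $C\times(C\cup L)$,
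$$\xi^TB\xi=\xi'^TB\xi'=\xi'^T\Sigma\xi'>0.$$
This is condition (ii). Lemma 5 gives $\tilde h=0$ and completes the induction.

*Step 3: conclusion.* We have $x^*-x^*_C\in Q_C$ for every clique $C$. Applying (9) to $h$ with $y=x^*$ and $y'=-x^*$ gives $h(0)=0$. Thus $f_*(0)=f_*(x^*)=0$, and so $f_*(b)=0$. Since $b\in Q_\emptyset$, we also have $h(b)=0$. This contradicts $f(b)=-1$. □

**Example 2** For the five-cycle, $\bar\vartheta=\sqrt5$ [10] and $\chi_f=5/2$. Hence a single step size strictly larger than $2/5$ satisfies (1) for all convex problems on this graph. For the Petersen graph, $\bar\vartheta=\chi_f=5/2$, so $2/5$ is optimal.

## 5 Comparison to existing works

The coloring estimates in [9, 11, 13, 15] are lower bounds for $\tau_0$. The only matching obstructions we know of in the literature come from linear problems, and by Lemma 1 these cannot give more than $\kappa\ge\bar\vartheta$. On the graphs of Theorem 1, this improves from a power of $\log r$ to the asymptotically optimal value $r$.

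Richtárik and Takáč [14] obtain long steps for parallel coordinate descent when the energy is a sum of convex terms, each involving few blocks. Example 1 is an instance of that principle. Griewank and Toint [5] studied when a convex partially separable function can be written with convex terms, and showed that this can fail. Theorem 1 shows that the failure can cost almost a factor of $N$ in the step size.

The effect is invisible to linearization. By (2), the Hessian $H$ of a smooth $G$-local convex energy satisfies $H\preceq\bar\vartheta(G)\operatorname{diag}(H)$ at every point. In the examples of Theorem 1(c), the derivative of the iteration at the minimizer is $I-\tau\operatorname{diag}(H)^{-1}H$. The minimizer is therefore locally attracting for all $\tau<2/\bar\vartheta(G)$, although cycles occur already at $\tau=3/r$. This gives a reason to choose steps by evaluating the energy, as in the backtracking method of [12].

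Large gaps between the chromatic number and $\bar\vartheta$ were constructed by Feige [2], who also used random sampling of vertices. Graphs defined by one intersection size are classical [3]. Such gaps alone give no lower bound for $\kappa$ beyond $\bar\vartheta$; the link is supplied by (3) and the energy (5). The passage from (7) to (8) is the standard comparison between cut norms and operator norms.

## 6 An application

We apply Lemma 2 to a uniformly random graph $G$ on $[N]$. With probability tending to one, $\bar\vartheta(G)\asymp\sqrt N$ [7] and the chromatic number is $(1+o(1))N/(2\log_2N)$ [1]. The following theorem shows that the linear bound fails for a typical graph.

**Theorem 3** *There are absolute constants $c,C>0$ such that, with probability tending to one,*
$$\frac{cN}{\log^2N}\le\kappa(G)\le\frac{CN}{\log N},$$
*and the conclusion of Theorem 1(c) holds for every $\tau\in[C\log^2N/N,\,1]$.*

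*Proof.* The upper bound follows from Lemma 1 and [1]. Put $E=A-\frac12J$ and $L=16\log N$. For a unit vector $y$, Hoeffding's inequality gives
$$\mathbb P\big(|y^T(E+\tfrac12I)y|>t\big)\le2e^{-t^2}.$$
The unit sphere of $\mathbb R^u$ has a $\frac14$-net of at most $9^u$ points, and the norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on the net [16, Chapter 4]. Take $t^2=2u\log N$ and a union bound over all vertex sets of size $u$ and all $u$. With probability tending to one,
$$\|E_{U\times U}\|\le\sqrt{L|U|}\qquad\text{for all }U\subset[N].\tag{10}$$
We may also assume that the minimum degree is at least $N/3$.

Fix $a\in(0,1]^N$, and put $m=\|a\|_1$ and $\delta=10^{-3}$. For $k\ge0$, let
$$I_k=\{i:2^{-k-1}<a_i\le2^{-k}\},\qquad U_k=I_0\cup\dots\cup I_k,$$
and let $U_{-1}=\emptyset$. Then $\sum_k2^{-k}|U_k|\le4m$ and $v^TEv=\sum_k(v_{U_k}+v_{U_{k-1}})^TEv_{I_k}$. By (10) and the Cauchy–Schwarz inequality,
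$$|v^TEv|\le4\sqrt{Lm}\,\|v\|_2\Big(\sum_i\frac{v_i^2}{a_i}\Big)^{1/2}\le\sum_iv_i^2\Big(\frac{\delta m}4+\frac{16L}{\delta a_i}\Big).\tag{11}$$

Let $K=\lceil33L\rceil$. For any $K$-set $S$, fewer than $K$ vertices have $d_S(j)<K/4$. Otherwise (10) would give $K^2/4\le K\sqrt{2LK}$, which is false. As in the proof of Lemma 3, the set $B=\{i:(Aa)_i<(m-K)/4\}$ therefore has fewer than $K$ elements.

Apply (11) to $v_{[N]\setminus B}$, using $J\succeq0$ and $m\le4(Aa)_i+K$ for $i\notin B$. For an edge $ij$ with $i\in B$, use $2|v_iv_j|\le\delta a_jv_i^2+v_j^2/(\delta a_j)$. This proves (3) with
$$\alpha_0=\delta,\qquad\alpha_1=0,\qquad\beta_0=K,\qquad\beta_1=(16L+K)/\delta.$$
Thus $\alpha=10^{-3}$ and $\beta=O(\log^2N)$, and Lemma 2 completes the proof. □

## 7 Conclusion

Although the local stability parameter of the linear theory has a full convex counterpart [13], the step size does not when only the interaction graph is known. The coloring bound can be asymptotically optimal for convex energies on graphs where linear problems need only polylogarithmic damping. Exact optimality, in contrast, is decided by linear problems.

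Three questions remain. The two bounds in Theorem 3 differ by a factor of $\log N$. The proof of Theorem 2 uses compactness and does not determine $\kappa$, even for the five-cycle. Finally, the exponents in Theorem 1 were chosen to keep the proof short, and we do not know how small $\bar\vartheta$ can be when $\kappa=(1-o(1))\chi_f$.
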